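# Graph Neural Networks and Universal Covers: A Short Proof at the Correct Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal covers describe what neighborhood aggregation can learn about a graph. The main theorem of Choi et al. (2023) asserts that an injective graph neural network, with depth at least twice the larger diameter, gives two connected attributed graphs of equal order the same representation exactly when their attributed universal covers are isomorphic. This paper shows that the theorem is false as stated: it fails for two graphs with 13 nodes and diameter 2. We correct the depth hypothesis, keep everything else, and give a short self-contained proof. Isomorphic covers force equal representations at every depth, by a maximum principle. The converse holds at depth $\max(1,n-a)$, where $n$ is the number of nodes and $a$ is the number of distinct attributes. Graphs of diameter 2 show that this bound is sharp as a function of $n-a$.

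## 1 Introduction

A graph neural network (GNN) updates the attribute of each node from those of its neighbors, and then pools the results into one vector. A covering map preserves neighborhoods, so one expects the output to depend only on the universal cover and the number of nodes. The main theorem of Choi et al. (2023, Theorem 3.3) makes this precise and adds a bound on the depth. In the terminology of Sections 2 and 3, it reads as follows.

> **The Diameter Claim.** Let $G$ and $H$ be connected attributed graphs with the same number of nodes and with diameters $d_G$ and $d_H$. For an injective GNN with $l\ge 2\max(d_G,d_H)$ layers, $h_G=h_H$ if and only if $G$ and $H$ have isomorphic attributed covers.

The "only if" direction is false, so the claim cannot be proved at its stated strength. We prove the "if" direction in full, and the "only if" direction under a corrected depth hypothesis. The proofs use no lemma of Choi et al. and no result on color refinement.

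This paper makes three contributions.

1. **A Short Proof:** We prove the corrected equivalence directly from the layers of the network. No finite unfolding trees, quotient graphs, or finite common covers are needed. (Theorem 3.2, Section 3)

2. **A Counterexample:** For every $l\ge1$, we give two graphs of diameter 2 with non-isomorphic attributed covers that no GNN with $l$ layers separates. Hence no function of the diameter can serve as the depth bound. (Theorem 4.2, Section 4)

3. **The Correct Depth:** We show that $\max(1,n-a)$ layers always suffice, and that the counterexamples need exactly this many. (Proposition 3.3 and Theorem 4.2)

## 2 Related Works

**Graph Neural Networks (GNNs)** Throughout, $G$ and $H$ are finite, simple, undirected, connected graphs with attributes $f_G:V(G)\to\mathbb R^k$ and $f_H:V(H)\to\mathbb R^k$. We write $N(v)$ for the set of neighbors of $v$, and $N[v]:=N(v)\cup\{v\}$. Double braces denote multisets. Following Xu et al. (2019), a GNN with $l$ layers starts from $h_v^{(0)}:=f_G(v)$ and computes

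$$h_v^{(m)}:=\mathrm{COMBINE}^{(m)}\Big(h_v^{(m-1)},\ \mathrm{AGGREGATE}^{(m)}\big(\{\!\{h_u^{(m-1)}\mid u\in N(v)\}\!\}\big)\Big)\tag{1}$$

for $1\le m\le l$. Its output is

$$h_G:=\mathrm{READOUT}\big(\{\!\{h_v^{(l)}\mid v\in V(G)\}\!\}\big).\tag{2}$$

As usual, the same functions are used at all nodes of both graphs. In particular, we read the symbol $\mathrm{AGGREGATE}^{(m)}_v$ of Choi et al. as the restriction of $\mathrm{AGGREGATE}^{(m)}$ to multisets of size $\deg v$.

The GNN is *injective* if all functions in (1) and (2) are injective. Such networks exist at every depth, because arbitrary set-theoretic functions are allowed and their domains have the cardinality of $\mathbb R$.

**Covering spaces** The link between color refinement and universal covers goes back to Angluin (1980) and Leighton (1982). The closest earlier treatments concern graphs without attributes.

Krebs & Verbitsky (2015, Lemmas 2.5–2.8) prove a reconstruction lemma for rooted trees, identify colors with truncated covers, and pass to the full covers by König's lemma. Choi et al. build on that route. Bamberger (2022) instead grows an isomorphism of the covers from a stable coloring. For the "only if" direction, we combine this growth argument with the usual counting of colors, as in Lemma 2.8 of Krebs & Verbitsky. We claim neither idea as new.

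**Multiplicities** For the "if" direction, one must show that each hidden attribute occurs *equally often* in the two graphs. Bamberger divides by the number of sheets of a common cover. This requires a finite common cover, which Leighton's theorem supplies. A more elementary route, contained in Leighton's proof, forms the quotient by a stable coloring, double counts the edges between classes, and propagates the ratios of class sizes through the quotient (see Neumann, 2010, Section 1).

We replace these constructions by one application of the maximum principle. Solving a Poisson equation and evaluating at an extremum is a standard device, familiar from the theory of average rewards in Markov chains (Puterman, 1994). The related fact that local averaging determines frequencies is known in distributed computing (Hendrickx et al., 2011). We are not aware of an earlier use of the Poisson argument for the present theorem.

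**Depth** For graphs without attributes, Krebs & Verbitsky show that $n-O(\sqrt n)$ rounds of color refinement can be necessary. In their Section 5, they also reduce the diameter of their examples by adding a node, a device that we borrow. Kiefer & de Mel (2025, Theorem 2.3) improve the trivial upper bound by examining the last pair of nodes to be separated. Proposition 3.3 uses the same idea.

## 3 GNNs and Universal Covers

In this section, we state the corrected theorem for the covers used by Choi et al.

**Definition 3.1.** Let $G''$ be the directed graph on $V(G)$ with one edge $v\to u$ for each $u\in N[v]$. Its universal cover $\tilde G''$ is a tree with directed edges, together with a surjection $\pi_G:V(\tilde G'')\to V(G)$ that has the following property.

> **(C)** For each node $x$, the projection maps the out-neighbors of $x$ bijectively onto $N[\pi_G(x)]$. It does the same for the in-neighbors of $x$.

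We say that $G$ and $H$ have *isomorphic attributed covers* if there is an isomorphism $\varphi:\tilde G''\to\tilde H''$ with $f_G\circ\pi_G=f_H\circ\pi_H\circ\varphi$.

The following theorem is proved in Appendix A.1.

**Theorem 3.2.** *Let $G$ and $H$ be connected attributed graphs with $n$ nodes each, and let $a$ be the number of distinct values of $f_G$.*

*(i) If $G$ and $H$ have isomorphic attributed covers, then $h_G=h_H$ for every GNN, of any depth.*

*(ii) If $h_G=h_H$ for an injective GNN with $l>n-a$ layers, then $G$ and $H$ have isomorphic attributed covers.*

*In particular, the Diameter Claim becomes true when its depth hypothesis is replaced by $l\ge n$.*

A short additional argument, given in Appendix A.2, saves one layer.

**Proposition 3.3.** *Theorem 3.2(ii) holds for all $l\ge\max(1,n-a)$.*

*Remark* 3.4. The Diameter Claim is therefore true whenever $n-a\le2\max(d_G,d_H)$, the case $n=1$ being trivial. This includes graphs whose attributes are pairwise distinct. Any use of the claim to show that GNNs *cannot* separate two graphs needs only part (i), and is unaffected.

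## 4 A Counterexample of Diameter Two

**Motivation** Two triangles and a hexagon are the standard pair that neighborhood aggregation confuses. One is obtained from the other by crossing two edges. Marking the triangles differently exposes the crossing, but only after the marks have reached the crossed edges. We therefore place the marks at the ends of long tails. A node adjacent to all others then makes the diameter 2. It does not deliver the marks sooner, since it sends the same message to both sides.

**Definition 4.1.** Fix $l\ge1$. Let $F$ consist of the path $v_0v_1\cdots v_{l-1}$ and the triangle $v_{l-1}v_lv_{l+1}$. Let $F'$ be a disjoint copy of $F$, and write $u'$ for the copy of a node $u$.

The graph $G_l$ is $F\sqcup F'$ together with a node $z$ adjacent to all other nodes. The graph $H_l$ is obtained from $G_l$ by replacing the edges

$$v_lv_{l+1},\quad v'_lv'_{l+1}\qquad\text{with}\qquad v_lv'_{l+1},\quad v'_lv_{l+1}.$$

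Both graphs carry the attributes

$$f(z)=-2,\qquad f(v_0')=-1,\qquad f(v_0)=0,\qquad f(v_i)=f(v_i')=i\quad(1\le i\le l+1).$$

Both have diameter 2, with $n=2l+5$ and $a=l+4$.

**Theorem 4.2.** *Every GNN with $l$ layers gives $G_l$ and $H_l$ the same representation, but their attributed covers are not isomorphic.*

The proof is in Appendix A.3. Taking $l=4$ refutes the Diameter Claim with graphs on 13 nodes. Since $l=n-a-1$, the theorem also shows that $n-a$ cannot be replaced by $n-a-1$ in Proposition 3.3. Remark A.2 gives variants with larger diameter and with constant attributes.

*Remark* 4.3. The diameter enters the argument of Choi et al. in their Lemma A.25, where it replaces the number of nodes in Lemma 2.7 of Krebs & Verbitsky. That lemma counts how many times a partition of the nodes can be refined, a quantity that the diameter does not control.

## 5 Conclusion

Universal covers characterize the output of sufficiently deep injective GNNs on connected graphs of equal order. One direction is a maximum principle, and the other is a pigeonhole argument followed by matching two trees. The required depth cannot be bounded in terms of the diameter. Our bound is sharp as a function of $n-a$, but we do not determine the optimal depth for each individual pair $(n,a)$.

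# A Proofs

## A.1 Proof of Theorem 3.2

We regard each $h^{(m)}$ as a function on $V(G)\sqcup V(H)$.

*Proof of (i).* Put $p:=\pi_G$ and $q:=\pi_H\circ\varphi$. These maps project the same tree $\tilde G''$ to $G$ and to $H$, and both satisfy (C). We first check that

$$h^{(m)}\circ p=h^{(m)}\circ q\qquad(0\le m\le l).\tag{3}$$

For $m=0$ this is the hypothesis. If it holds for $m<l$, then by (C) the function $h^{(m)}$ has the same multiset of values on $N[p(x)]$ as on $N[q(x)]$, and the same value at the two centers. Layer $m+1$ therefore receives the same input at $p(x)$ and $q(x)$. This proves (3).

Fix a vector $\xi$. Let $\alpha$ and $\beta$ be the indicator functions of $\{v\mid h_v^{(l)}=\xi\}$ on $G$ and on $H$, with averages $\bar\alpha$ and $\bar\beta$. By (3), $\alpha\circ p=\beta\circ q$. Both graphs have $n$ nodes, so by (2) it suffices to show that $\bar\alpha=\bar\beta$ for every $\xi$.

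On a finite connected graph, consider the Laplacian

$$Lg(v):=\sum_{u\in N[v]}\big(g(v)-g(u)\big).$$

Every $Lg$ has sum zero. If $Lg=0$, each neighbor of a maximum point is a maximum point, so $g$ is constant. By rank–nullity, the image of $L$ consists of all functions with sum zero. We can thus solve

$$Ls=\alpha-\bar\alpha\ \text{ on }G,\qquad Lt=\beta-\bar\beta\ \text{ on }H.$$

Put $w:=s\circ p-t\circ q$. By (C), at every node $x$ of the tree,

$$\sum_{y:\,x\to y}\big(w(x)-w(y)\big)=Ls(p(x))-Lt(q(x))=\bar\beta-\bar\alpha.$$

The function $w$ takes finitely many values, so it attains a maximum and a minimum. The left side is nonnegative at a maximum and nonpositive at a minimum. Hence $\bar\alpha=\bar\beta$. $\square$

*Proof of (ii).* Let $c_m$ be the number of distinct values of $h^{(m)}$ on $V(G)\sqcup V(H)$. By injectivity, $h_v^{(m+1)}$ determines both $h_v^{(m)}$ and the multiset of values of $h^{(m)}$ on $N(v)$. Since READOUT is injective, $h^{(l)}$ takes the same values on $G$ as on $H$. Therefore

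$$a\le c_0\le c_1\le\dots\le c_l\le n.\tag{4}$$

As $l>n-a$, some $m<l$ has $c_m=c_{m+1}$. Then $h^{(m)}$ and $h^{(m+1)}$ induce the same partition. Call $h_v^{(m)}$ the *color* of $v$. Nodes of equal color, in either graph, have the same attribute and the same multiset of colors on their closed neighborhoods.

Pull the colors back to the two trees. Choose roots lying over nodes with equal $h^{(l)}$, so that the roots have equal color, and match them. We extend this matching level by level.

Suppose that $x$ is matched with a node $y$ of the same color. By (C), their out-neighbors carry the same multiset of colors, and so do their in-neighbors. If $x$ and $y$ are not the roots, their parents are already matched, and agree in color and edge direction. After removing the parents, we can therefore match the children of $x$ bijectively with those of $y$, preserving color and edge direction.

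Every node other than a root has exactly one parent. The matchings thus combine to an isomorphism $\tilde G''\to\tilde H''$. It preserves colors, and hence attributes. $\square$

*Remark* A.1. The same proof applies to the ordinary universal covers of $G$ and $H$, with neighbors in place of out-neighbors and in-neighbors, and $N(v)$ in place of $N[v]$. The theorem also holds if $\varphi$ is allowed to ignore edge directions. In (i), one then uses all neighbors of $x$, which doubles each multiset and each sum.

## A.2 Proof of Proposition 3.3

*Proof.* Only the case $l=n-a\ge1$ remains. If $c_m=c_{m+1}$ for some $m<l$, the preceding proof applies. Otherwise, (4) forces $c_{l-1}=n-1$ and $c_l=n$.

Each graph then has exactly one node for each of the $n$ values of $h^{(l)}$. Identify $V(G)$ with $V(H)$ through these values. This identification preserves every $h^{(m)}$, including the attributes. Among the $n$ nodes, exactly one pair shares a value of $h^{(l-1)}$.

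Take distinct nodes $u$ and $v$. If they do not form that pair, name them so that $v$ lies outside it. In either case, $v$ is the only node other than $u$ with value $h_v^{(l-1)}$. Hence $u$ and $v$ are adjacent exactly when this value occurs in the neighbor multiset determined by $h_u^{(l)}$.

This condition is the same in both graphs. So $G$ and $H$ are isomorphic as attributed graphs, and their attributed covers are isomorphic. $\square$

## A.3 Proof of Theorem 4.2

*Proof.* **The representations agree.** First run the network on $G_l$. We claim that, for $u\in V(F)$,

$$\operatorname{dist}_F(u,v_0)>m\quad\Longrightarrow\quad h_u^{(m)}=h_{u'}^{(m)}.\tag{5}$$

For $m=0$ this follows from the choice of attributes. Suppose it holds for $m$, and let $\operatorname{dist}_F(u,v_0)>m+1$. Then (5) applies to $u$ and to all of its neighbors in $F$. The only remaining neighbor of $u$ is $z$, which is also the only remaining neighbor of $u'$. So layer $m+1$ receives the same input at $u$ and $u'$, proving (5).

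The nodes $v_l$ and $v_{l+1}$ are at distance $l$ from $v_0$ in $F$. By (5), each has the same hidden attribute as its copy at every layer $m<l$.

Now suppose that $G_l$ and $H_l$ have the same hidden attributes, node by node, at a layer $m<l$. This is true for $m=0$. The only change to any neighborhood in passing from $G_l$ to $H_l$ is an exchange of $v_l$ with $v_l'$, or of $v_{l+1}$ with $v_{l+1}'$. Such an exchange alters no multiset of values of $h^{(m)}$. The hidden attributes therefore agree at layer $m+1$. By induction they agree at layer $l$, and $h_{G_l}=h_{H_l}$.

**The covers differ.** In $H_l$, the path

$$v_0,\ v_1,\ \dots,\ v_l,\ v'_{l+1},\ v'_{l-1},\ \dots,\ v'_0$$

avoids $z$. By (C), it lifts to a path in $\tilde H_l''$ that starts at attribute $0$, ends at attribute $-1$, and avoids attribute $-2$.

If the attributed covers were isomorphic, with or without edge directions, $\tilde G_l''$ would contain such a path as well. Its projection, with loops deleted, would be a walk from $v_0$ to $v_0'$ in $G_l-z=F\sqcup F'$. No such walk exists. $\square$

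*Remark* A.2. The example can be modified in two ways.

1. **Any diameter $d\ge2$.** In both graphs, attach at $z$ a path with $d-1$ edges, and give its new nodes distinct unused attributes. The diameter becomes $d$. The value of $n-a$ and the proof are unchanged.

2. **Constant attributes.** Let $l\ge2$ and make all attributes equal. In both graphs, add three nodes adjacent to $v_0$ and $z$, and four nodes adjacent to $v_0'$ and $z$. The diameter is still 2, and the proof that the representations agree is unchanged. The nodes $v_0$, $v_0'$ and $z$ now have degrees $5$, $6$ and $2l+11$, while all other degrees are at most $4$. By (C), their lifts can be recognized by degree. The proof that the covers differ then applies with degrees in place of attributes.
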